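# Extreme and Denting Points Decide When Hierarchical Variational Inequalities for Asymptotically Nonexpansive Mappings on a Separable Hilbert Space Can Be Solved without the Asymptotic Constants

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study hierarchical variational inequalities over $K\cap\mathrm{Fix}(T)$. Here $K$ is a known closed convex subset of a separable real Hilbert space $H$, the asymptotically nonexpansive mapping $T:H\to H$ is available only through evaluations, and a norm bound for one feasible point is given. The method of Ceng, Yao and Shehu ties its weights $\alpha_n$ to the asymptotic constants $\theta_n$ of $T$ by the condition $\theta_n/\alpha_n\to0$. We determine all sets $K$ for which some method can do without information on $\theta_n$. Weak convergence can be achieved exactly when the non-extreme boundary points of $K$ lie in a $\sigma$-compact set, and strong convergence exactly when the non-denting boundary points do. In the remaining cases every method, even a randomized one, has its own sequence $\alpha_n$ for which the Ceng–Yao–Shehu condition is necessary, among nonincreasing constants $\theta_n\ge n^{-1/2}$.

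**Keywords:** hierarchical variational inequality; asymptotically nonexpansive mapping; oracle lower bound; extreme point; denting point

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $P_D$ is the metric projection onto a nonempty closed convex set $D$, and $\mathrm{Fix}(T)$ is the fixed point set of $T$. A mapping $T:H\to H$ is asymptotically nonexpansive [1] with constants $\theta_n\ge0$ if $\theta_n\to0$ and

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\quad\forall n\ge1,\ x,y\in H.\tag{1}$$

Let $K\subset H$ be closed and convex, let $f:H\to H$ be a contraction with constant $\delta\in[0,1)$, and suppose that $\Omega=K\cap\mathrm{Fix}(T)\neq\emptyset$. The hierarchical variational inequality (HVI) asks for $x^*\in\Omega$ such that

$$\langle(I-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{2}$$

Its unique solution is the fixed point of $P_\Omega f$.

The classical iterations for such mappings use information on $\theta_n$. Schu [2] assumed that these constants are summable. Lim and Xu [3] and Shioji and Takahashi [4] coupled them to the anchoring weights, and Kim and Xu [5] used them to define cutting half-spaces.

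Ceng, Yao and Shehu [6], building on [7,8], treated $K=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)$. Here the $T_i$ are nonexpansive, and $\mathrm{VI}(C,A)$ is the solution set of a variational inequality with a pseudomonotone, uniformly continuous operator $A$. Their Algorithm 3 has the form

$$\begin{cases}w_n=(1-\sigma_n)x_n+\sigma_nT_nx_n,\\ y_n=P_C(w_n-\lambda Aw_n),\qquad z_n=P_{C_n}w_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nz_n,\end{cases}\tag{3}$$

where the cut $C_n$ comes from an Armijo search. Their convergence criterion assumes, among other things, that $T^nz_n-T^{n+1}z_n\to0$ and

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\theta_n/\alpha_n\to0.\tag{4}$$

We work with $C=H$. Every nonempty closed convex $K$ then occurs in their setting, since $K=\mathrm{Fix}(P_K)=\mathrm{VI}(H,I-P_K)$.

The line search frees (3) from any knowledge of the modulus of continuity of $A$, but (4) still requires knowledge of $\theta_n$. The conclusions of [6] propose inertial and self-adaptive versions. We ask whether any modification, or any other method, can remove the need to know $\theta_n$. We allow the method to know $K$, $f$ and a norm bound for one point of $\Omega$, and to evaluate $T$ finitely many times per iteration. The answer depends only on the boundary of $K$.

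- Weak convergence for all $T$ is possible if and only if the boundary points of $K$ that are **not extreme** can be covered by countably many compact sets.
- Strong convergence for all $T$ is possible if and only if the same holds for the boundary points that are **not denting**.
- When the second condition fails, consider any family of nonincreasing null sequences $\theta_n\ge n^{-1/2}$. One strongly convergent method can handle the whole family if and only if one sequence $\alpha_n$ satisfies (4) for all its members. In this sense no adaptive or randomized rule improves on (3).

Oracle lower bounds for fixed points usually concern the speed of convergence, as in Park and Ryu [9]. Closer to our question is Neumann [10], who showed that finding a fixed point of a nonexpansive self-mapping of the unit ball of $\ell^2$ is computationally equivalent to taking one limit. Here the issue is whether one limit suffices.

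Section 2 fixes the model and recalls some tools. Section 3 proves the upper and lower bounds. Section 4 applies them to quadratic and linear constraints, and Section 5 concludes.

## 2. Preliminaries

Interior, boundary and compactness refer to the norm topology of $H$, and $\bar B(x,r)$ is a closed ball. We call a set *small* if it is contained in a countable union of compact sets. A point $a\in K$ is

- *extreme* if $a\pm d\in K$ implies $d=0$;
- a *point of continuity* if every sequence in $K$ that converges weakly to $a$ converges in norm;
- *denting* if it has both properties.

For bounded $K$, this agrees with the usual definition of a denting point by a theorem of Lin, Lin and Troyanski [11]. We write $\operatorname{ext}K$ and $\operatorname{dent}K$ for the sets of extreme and denting points.

**Definition 1.** A *method* produces queries $q_1,q_2,\ldots\in H$ and outputs $x_1,x_2,\ldots\in H$. The query $q_n$ is a measurable function of a random seed and $Tq_1,\dots,Tq_{n-1}$. The output $x_n$ is a measurable function of the seed and $Tq_1,\dots,Tq_n$. These functions may depend arbitrarily on all data other than $T$. A deterministic method has no seed.

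An iteration with finitely many evaluations per step fits this definition if it repeats its latest iterate until the next one is available.

**Definition 2.** Let $\mathcal T(K,\rho)$ be the class of asymptotically nonexpansive $T:H\to H$ for which $\Omega\cap\bar B(0,\rho)\ne\emptyset$. The set $K$ is *weakly (strongly) rate-free* if, for each $\rho>0$, there is one method whose outputs converge weakly (strongly) to a point of $\Omega$, almost surely, for every $T\in\mathcal T(K,\rho)$.

A *rate* is a nonincreasing null sequence with $\theta_n\ge n^{-1/2}$. Every asymptotically nonexpansive mapping satisfies (1) with some rate, because its constants can be enlarged.

We use the following standard facts.

- (a) A bounded set is relatively compact if and only if, for each $c>0$, it lies within distance $c$ of a finite-dimensional subspace.
- (b) If the convex set $K$ is not small, then $K\cap\bar B(b,r)$ is not relatively compact for any $b\in K$ and $r>0$. Indeed, its integer dilates about $b$ cover $K$.
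- (c) Given finitely many random vectors in $H$ and $c,\epsilon>0$, some finite-dimensional subspace is within distance $c$ of all of them with probability at least $1-\epsilon$.
- (d) The mapping that moves $x$ towards $P_Dx$ by the distance $\min\{s,\operatorname{dist}(x,D)\}$ is nonexpansive. It is the proximal mapping of $s\operatorname{dist}(\cdot,D)$.

**Lemma 1** (see [1] and [6], Lemma 5). *If $T:H\to H$ is asymptotically nonexpansive and has a fixed point, then $\mathrm{Fix}(T)$ is closed and convex. If moreover $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $y\in\mathrm{Fix}(T)$.*

**Lemma 2** (cf. [12]). *Let $T$ be as in Lemma 1 and let $U_n=\frac1n\sum_{i=0}^{n-1}T^i$. For $u\in H$ and $p\in\mathrm{Fix}(T)$,*
$$\|TU_nu-U_nu\|\to0,\qquad\limsup_n\|U_nu-p\|\le\|u-p\|.$$

**Proof.** The second assertion follows from (1). Put $y=U_nu$. All distances $\|T^iu-T^my\|$ with $i,m\ge0$ are bounded by some $M$ independent of $n$. Hence

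$$\|T^my-y\|^2=\frac1n\sum_{i<n}\big(\|T^iu-T^my\|^2-\|T^iu-y\|^2\big)\le\Big(\frac mn+(1+\theta_m)^2-1\Big)M^2.$$

Insert this in $\|Ty-y\|\le(1+\theta_1)\|y-T^my\|+\|T^{m+1}y-y\|$. Let $n\to\infty$ and then $m\to\infty$. $\square$

## 3. Main Results

In this section $K\subset H$ is nonempty, closed and convex. We begin with the upper bound. The algorithm below approximates $\Omega$ by polytopes spanned by nearly fixed points, in the spirit of Mosco [13]. Write $\operatorname{res}(x)=\|Tx-x\|$.

---

**Algorithm 1.**

**Initialization:** Take $\rho>0$, compact sets $Z_1\subset Z_2\subset\cdots\subset K$ (possibly empty), and $x_1\in H$. Put
$$\rho'=\rho+1+\frac{\|f(0)\|+2\rho}{1-\delta},\qquad K'=K\cap\bar B(0,\rho').$$
Fix dense sequences $\{a_i\}$ in $K'$ and $\{u_i\}$ in $H$.

**Iterative Steps:** For $n=1,2,\ldots$, do the following.

**Step 1.** Select a point of least residual among $a_1,\dots,a_n$.

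**Step 2.** Let $I_n$ be the largest $I\in\{0,\dots,n\}$ such that $\operatorname{res}(U_nu_i)\le1/I$ for $1\le i\le I$. Select the points $U_nu_i$ with $i\le I_n$.

**Step 3.** From a finite $n^{-2}$-net of $Z_n$, select the points with residual at most $1/n$.

**Step 4.** Let $E_n$ be the set of points selected in Steps 1–3 that lie in $K'$. Put $\Omega_n=\operatorname{conv}E_n$ and $x_{n+1}=P_{\Omega_n}f(x_n)$.

---

**Theorem 1.** *Let $T\in\mathcal T(K,\rho)$, let $x^*$ solve (2), and let $Z=\bigcup_nZ_n$. If $\partial K\setminus\operatorname{ext}K\subset Z$, then Algorithm 1 gives $x_n\rightharpoonup x^*$. If $\partial K\setminus\operatorname{dent}K\subset Z$, then $x_n\to x^*$.*

**Proof.** For $p\in\Omega$ we have $\|x^*-p\|\le\|f(x^*)-p\|\le\delta\|x^*-p\|+\|f(p)-p\|$. Taking $\|p\|\le\rho$ gives $\|x^*\|<\rho'$.

**Step 1.** We show that if $y_n\in\Omega_n$, then all weak cluster points of $\{y_n\}$ lie in $\Omega$.

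The point selected in Step 1 of the algorithm has residual tending to zero, because $x^*\in K'$. Lemma 2 gives $I_n\to\infty$. Therefore $\max_{E_n}\operatorname{res}\to0$, and Lemma 1 proves the claim when $y_n\in E_n$.

In general, suppose that a weak cluster point $y$ is not in $\Omega$. Choose $w$ with $\langle w,y\rangle>\sup_\Omega\langle w,\cdot\rangle$, and choose $y_n'\in E_n$ with $\langle w,y_n'\rangle\ge\langle w,y_n\rangle$. The bounded sequence $\{y_n'\}$ then has a weak cluster point outside $\Omega$, a contradiction.

**Step 2.** We show that $\operatorname{dist}(p,\Omega_n)\to0$ for every $p\in\Omega\cap(\operatorname{int}K\cup Z)$ with $\|p\|<\rho'$.

If $p\in Z$, then for large $n$ a net point lies within $n^{-2}$ of $p$. Its residual is at most $(2+\theta_1)n^{-2}$, so it eventually belongs to $E_n$.

If $p\in\operatorname{int}K$, take any $\epsilon>0$ with $\bar B(p,\epsilon)\subset K'$, and take $i$ with $\|u_i-p\|<\epsilon$. By Lemma 2, $U_nu_i\in E_n\cap\bar B(p,\epsilon)$ for large $n$.

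**Step 3.** We show that $x_n\to x^*$ if $x^*$ lies in the closure of $\Omega\cap(\operatorname{int}K\cup Z)$.

Step 2 gives $\operatorname{dist}(x^*,\Omega_n)\to0$. Thus $y_n=P_{\Omega_n}f(x^*)$ satisfies
$$\limsup_n\|y_n-f(x^*)\|\le\|x^*-f(x^*)\|.$$
Since $x^*=P_\Omega f(x^*)$, Step 1 yields $y_n\rightharpoonup x^*$, and the displayed inequality then yields $y_n\to x^*$. The claim follows from $\|x_{n+1}-x^*\|\le\delta\|x_n-x^*\|+\|y_n-x^*\|$.

**Step 4.** If $\Omega$ has more than one point, then $x^*$ is a limit of points of $\Omega$ that are not extreme in $K$. These lie in $\operatorname{int}K\cup Z$, so Step 3 applies.

If $\Omega=\{x^*\}$, then $x_n\rightharpoonup x^*$ by Step 1. Under the second hypothesis, either $x^*\in\operatorname{int}K\cup Z$ or $x^*$ is a point of continuity of $K$. In both cases the convergence is strong. $\square$

The lower bound needs two lemmas. The first turns a sequence of retractions into a single mapping that performs them more and more slowly.

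A *chain* consists of nonempty closed sets $B=F_0\supset F_1\supset\cdots$, with $B$ convex, and retractions $\Pi_k:F_{k-1}\to F_k$, called *links*. Put $R_0=P_B$ and $R_k=\Pi_kR_{k-1}$. For $s\in[0,\infty]$, let $\Pi_k^sy$ be obtained by moving $y$ towards $\Pi_ky$ by the distance $\min\{s,\|\Pi_ky-y\|\}$. We require the following, for some $D_k\ge1$ and $\mu_k\in[0,1]$.

- (C1) For $y\in F_{k-1}$, the segment $[y,\Pi_ky]$ lies in $F_{k-1}$ and has length at most $D_k$, and $\Pi_k$ is constant on it.
- (C2) For every $s\in[0,\infty]$, the mapping $\Pi_k^sR_{k-1}$ is $(1+\mu_k)$-Lipschitz on $H$.

Given speeds $v_k\in(0,1]$, put $t_k=\sum_{i\le k}D_i/v_i$ and $\Lambda_k=4\sum_{i\le k}1/v_i$, with $t_0=\Lambda_0=0$. We assume that

$$v_k\Lambda_{k-1}\le\tfrac12t_k^{-1/2}.\tag{5}$$

Once the earlier speeds and $D_k$ are fixed, (5) holds for all sufficiently small $v_k$.

Start at $R_0x$ and follow the polygon $R_0x,R_1x,R_2x,\dots$, with speed $v_k$ on the $k$th leg. The point $R_kx$ is reached at time
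$$\tau_k(x)=\sum_{i\le k}\|R_ix-R_{i-1}x\|/v_i\le t_k.$$
If $\sup_k\tau_k(x)<\infty$, the polygon has finite length, and the motion stops at its limit. Let $S(t)x$ be the position at time $t$.

**Lemma 3.** *The mapping $T=S(1)$ satisfies $\mathrm{Fix}(T)=\bigcap_kF_k$, $\ \sup_x\|T^{m+1}x-T^mx\|\to0$, and*

$$\operatorname{Lip}(T^m)\le1+\tfrac12m^{-1/2}+\sup\{\mu_k:t_k>m\}.\tag{6}$$

**Proof.** If $y$ lies on the $k$th leg of $x$, then (C1) gives $R_iy=y$ for $i<k$ and $R_ky=R_kx$. So the motion from $y$ continues the motion from $x$. Points of $F=\bigcap_kF_k$, which include the limits of polygons, do not move. Hence $T^m=S(m)$.

For $m\ge t_k$ we have $T^mx\in F_k$, which gives $\mathrm{Fix}(T)=F$. By (5), $v_{k+1}\le v_k/8$. Thus $\|T^{m+1}x-T^mx\|\le v_k$ for $m\ge t_k$, and $v_k\to0$.

Let $S_k(t)$ denote the motion stopped at $R_kx$. Then

$$S_k(m)x=\begin{cases}S_{k-1}(m)x,&\tau_{k-1}(x)\ge m,\\ \Pi_k^{\,v_k(m-\tau_{k-1}(x))}R_{k-1}x,&\tau_{k-1}(x)\le m.\end{cases}$$

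Each $R_i$ is $2$-Lipschitz, so $\tau_{k-1}$ is $\Lambda_{k-1}$-Lipschitz. Also, $\Pi_k^sy$ is $1$-Lipschitz in $s$. The second expression therefore has Lipschitz constant at most $L_k=1+\mu_k+v_k\Lambda_{k-1}$ on its region.

Any segment joining the two regions meets their intersection. Consequently,
$$\operatorname{Lip}S_k(m)\le\max\{\operatorname{Lip}S_{k-1}(m),L_k\}.$$
For the first $k$ with $t_k>m$, the second region is all of $H$. Since $S_k(m)\to T^m$ pointwise, we obtain $\operatorname{Lip}(T^m)\le\sup\{L_k:t_k>m\}$. Now (5) gives (6). $\square$

The second lemma extracts the required geometry from either of the following hypotheses.

- **Case I.** The set $\partial K\setminus\operatorname{ext}K$ is not small.
- **Case II.** The set of boundary points of $K$ that are not points of continuity is not small.

To a pair $(a,d)\in H^2$ we associate the segment $J=[a-d,a+d]$.

**Lemma 4.** *In either case there are $\rho\ge2$, $\varepsilon\in(0,\frac14]$ and a nonempty family $\mathcal W$ of pairs with $a\in\partial K$, $a\pm2d\in K$ and $J\subset\bar B(0,\rho-2)$, such that the following hold.*

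*(G1) In Case I, there are a unit vector $u$ and a number $\omega$ such that all members satisfy*
$$\langle u,a+d\rangle\ge\omega+3\varepsilon,\qquad\langle u,a-d\rangle\le\omega-3\varepsilon.$$
*In Case II, every member has $d=0$, and $a$ is the weak limit of a sequence in $K$ at distance $4\varepsilon$ from $a$.*

*(G2) Let $(a,d)\in\mathcal W$ and $r,\eta>0$. There are members $(a_n,d_n)\rightharpoonup(\bar a,\bar d)$ with $\|a_n-a\|\le r$ and $\|d_n-d\|\le r$, a number $c\in(0,r/2]$, and a unit vector $\ell$ such that*

$$\liminf_n\operatorname{dist}(J_n,Y)>3c\quad\text{for every finite-dimensional subspace }Y,\tag{7}$$

$$\sup_{x\in K}\langle\ell,x-\bar a\rangle\le\eta c.\tag{8}$$

**Proof.** Call a family of pairs *thin* if, for each $c>0$, there is a finite-dimensional subspace $Y$ with $\operatorname{dist}(J,Y)\le c$ for all its members. Call a countable union of thin families *$\sigma$-thin*.

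**Step 1.** We find a family $\mathcal P$ that is not $\sigma$-thin.

In Case II, take the pairs $(a,0)$ where $a\in\partial K$ is not a point of continuity, and apply (a).

In Case I, take all pairs with $a\in\partial K$, $d\ne0$ and $a\pm2d\in K$. Suppose that $\mathcal P=\bigcup_i\mathcal P_i$ with each $\mathcal P_i$ thin. For $x\in\partial K\setminus\operatorname{ext}K$, choose $d\neq0$ with $x\pm4d\in K$. The segment $[x-4d,x+4d]$ lies in $\partial K$, since otherwise $x$ would be interior. So $(x+2d,d)\in\mathcal P_i$ and $(x-2d,d)\in\mathcal P_{i'}$ for some $i,i'$.

The point $x$ lies between any point of $[x+d,x+3d]$ and any point of $[x-3d,x-d]$. Hence, for fixed $i,i'$ and $c$, all the corresponding points $x$ lie within distance $c$ of one finite-dimensional subspace. By (a), they form a small set. Taking the union over $i,i'$ contradicts Case I.

**Step 2.** We choose $\mathcal W$.

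The family $\mathcal P$ is a countable union of subfamilies that satisfy (G1) and the norm bound with fixed parameters. In Case I, take $u$ from a countable dense set and take rational $\omega,\varepsilon$. In Case II, take rational $\varepsilon$ and shrink the approximating points towards $a$.

One such subfamily is not $\sigma$-thin. Delete from it every member having a norm neighborhood in which the subfamily is $\sigma$-thin. By separability, the deleted part is $\sigma$-thin. The remainder $\mathcal W$ is nonempty and is not $\sigma$-thin in any neighborhood of any of its members.

**Step 3.** We prove (7).

Take a subfamily of $\mathcal W$ within distance $r$ of $(a,d)$ that is not thin. If $\operatorname{int}K\ne\emptyset$, choose a unit outer normal $\nu(x)$ at each $x\in\partial K$. By separability, we can then also require that the normals at the midpoints of this subfamily lie within $\eta/9$ of one vector.

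Let $Y_1\subset Y_2\subset\cdots$ be finite-dimensional subspaces with dense union. There are $c_0>0$ and members of the subfamily with $\operatorname{dist}(J_n,Y_n)>c_0$. After passing to a subsequence, $(a_n,d_n)\rightharpoonup(\bar a,\bar d)$. Choose $s_n\in[-1,1]$ to minimize the norm of
$$y_n=(a_n-\bar a)+s_n(d_n-\bar d).$$
We may assume that $\|y_n\|$ converges, and we call the limit $4c$. Then $c_0\le4c\le2r$.

To prove (7), enlarge $Y$ so that it contains $\bar a$ and $\bar d$. Since $P_Y(a_n-\bar a)\to0$ and $P_Y(d_n-\bar d)\to0$, we get $\operatorname{dist}(J_n,Y)\ge\|y_n\|-o(1)$.

**Step 4.** We prove (8).

If $\operatorname{int}K=\emptyset$, take a point outside $K$ within distance $\eta c$ of $\bar a$ and separate it from $K$.

Otherwise put $\nu_n=\nu(a_n)$. Then $\nu_n\perp d_n$, because $a_n\pm2d_n\in K$. The affine function
$$\psi_n(s)=\langle\nu_n,a_n-\bar a-s\bar d\rangle$$
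is nonnegative on $[-2,2]$, because $\bar a\pm2\bar d\in K$. As $y_n\rightharpoonup0$ and the $\nu_n$ lie within $\eta/9$ of a fixed vector,

$$\sup_{x\in K}\langle\nu_n,x-\bar a\rangle=\psi_n(0)\le2\psi_n(s_n)=2\langle\nu_n,y_n\rangle\le\tfrac89\eta c+o(1).$$

Take $\ell=\nu_n$ for a large $n$. $\square$

**Theorem 2.** *Suppose that $\partial K\setminus\operatorname{ext}K$ (respectively, $\partial K\setminus\operatorname{dent}K$) is not small. Then there is $\rho>0$, depending only on $K$, with the following property. For every method there is $\{\alpha_n\}\subset(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, such that each rate $\{\theta_n\}$ with $\theta_n/\alpha_n\not\to0$ admits a mapping $T\in\mathcal T(K,\rho)$ for which:*

*(i) inequality (1) holds with these $\theta_n$, and $\sup_x\|T^{n+1}x-T^nx\|\to0$;*

*(ii) with probability at least $1/4$, the outputs do not converge weakly (respectively, strongly) to a point of $\Omega$.*

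**Proof.** The first hypothesis is Case I, and the second implies Case I or Case II. It suffices to rule out weak convergence in Case I and strong convergence in Case II. In both cases $K$ is not small, so (b) applies.

Take $\rho,\varepsilon,\mathcal W$ from Lemma 4. Fix a method and integers $1\le n_1<n_2<\cdots$, to be specified in Step 8.

We build a chain in rounds. Each round presents a cut that confines $\Omega$ to a target half-space, and waits until the method follows it. The cut is then relaxed along a direction that the method has not explored.

**Step 1. Conventions.** Along with the chain we introduce orthonormal vectors $e_1,e_2,\ldots$, called *coordinates*, and bounds $M_p\ge\rho+1$. The first set of the chain will be

$$B=\{x:|\langle e_p,x\rangle|\le M_p\ \ \forall p\}.$$

At any moment, $V$ denotes the span of the coordinates introduced so far. A *cell* is a set $G_0+V^\perp$, where $G_0\subset V$ is closed, convex and obeys the bounds introduced so far. When a coordinate is added, cells are intersected with its bound without a change of notation.

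Each link will move only coordinates that exist when it is added. We can therefore take $D_k=1+2(\sum M_p^2)^{1/2}$, summed over those coordinates, and choose $v_k$ satisfying (5) at that time.

We also simulate the method, using provisional answers to its queries. Our choices depend on the distribution of the simulated run, and not on the value of the seed. When $e_p$ is introduced, we arrange that

$$|\langle e_p,q\rangle|\le m_p\quad\text{for all queries }q\text{ generated so far},\tag{9}$$

except with probability at most $2^{-p}/12$. There are two ways to do this.

- If $e_p$ is prescribed, take $m_p=M_p$ large.
- If $m_p\in(0,1]$ is prescribed, take $M_p=\rho+1$. Use (c) to find a finite-dimensional $Y\supset V$ within distance $m_p$ of these queries with the required probability. Any unit vector $e_p\perp Y$ will do.

At the start of round $j$, the following will hold:

> The last set of the chain is $B\cap G$ for a cell $G$, the last composite $R_k$ is nonexpansive, and $\operatorname{int}G$ contains the segment $J$ of a member of $\mathcal W$.

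For $j=1$ this holds with $G=H$ and $R_0=P_B$.

**Step 2. Opening round $j$.** Put $\kappa_i=2^{-n_j-i-1}$ for $i\ge0$. Choose $r\in(0,\frac12]$ so that $G$ contains the $4r$-neighborhood of $J$. Apply (G2) with $\eta=\kappa_0\varepsilon/(15\rho)$. Put

$$h=\eta c,\qquad\bar J=[\bar a-\bar d,\bar a+\bar d],\qquad\psi(x)=\sup_{y\in K}\langle\ell,y-x\rangle.$$

The function $\psi$ is affine and nonnegative on $K$, and $\psi(\bar a)\le h$. Hence $\psi\le2h$ on $\bar J$.

We next choose a unit vector $u_j$, a number $\omega_j$ and a point $b_0\in K$ such that

$$\psi(b_0)\le2h,\qquad\langle u_j,b_0\rangle\ge\omega_j+3\varepsilon,\qquad\|b_0\|\le\rho-1,\qquad\bar B(b_0,2r)\subset G.\tag{10}$$

- In Case I, take $(u_j,\omega_j)=(-1)^j(u,\omega)$ and $b_0=\bar a+(-1)^j\bar d$.
- In Case II, fix $n$ with $\psi(a_n)<2h$. A sufficiently late term $b_0$ of the sequence given by (G1) for $a_n$ satisfies $\psi(b_0)<2h$, $\|P_V(b_0-a_n)\|\le r$ and $\|P_{V^\perp}b_0\|\ge3\varepsilon$. Take $u_j=P_{V^\perp}b_0/\|P_{V^\perp}b_0\|$ and $\omega_j=0$.

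Consider the affine function

$$L(x)=\frac{3h}{\varepsilon}\big(\langle u_j,x\rangle-\omega_j-2\varepsilon\big)-\psi(x).$$

Its gradient $\ell+3hu_j/\varepsilon$ has norm at least $1/2$. By (10), $L(b_0)\ge h$. Since $|\omega_j|\le\rho-2$, we have $L\ge-7h\rho/\varepsilon=-\frac7{15}\kappa_0c$ on $\bar J$. Write $\{L\ge0\}=\{x:\langle g_0,x\rangle\ge\lambda_0\}$ with $\|g_0\|=1$. Then

$$\langle g_0,b_0\rangle>\lambda_0,\qquad\langle g_0,\cdot\rangle>\lambda_0-\kappa_0c\ \text{ on }\bar J,\tag{11}$$

$$x\in K,\ \ \langle g_0,x\rangle\ge\lambda_0\quad\Longrightarrow\quad\langle u_j,x\rangle\ge\omega_j+2\varepsilon.\tag{12}$$

Add coordinates so that $V$ contains $g_0,u_j,\bar a,\bar d$. In Case II this makes the vectors $u_j$ of different rounds orthonormal. Define the cells

$$G'=\{x\in G:\ x+\kappa_0cg_0\in G,\ \langle g_0,x\rangle\ge\lambda_0-\kappa_0c\},\qquad G''=G'+[0,\kappa_0c]g_0\subset G.$$

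The cell $G$ still contains the $2r$-neighborhoods of $b_0$ and $\bar J$, and $\kappa_0c\le r$. So (11) shows that $b_0$ and $\bar J$ lie in $\operatorname{int}G''$. The definitions also give

$$x\in G'',\ \ 0\le s\le(\lambda_0-\langle g_0,x\rangle)_+\quad\Longrightarrow\quad x+sg_0\in G''.\tag{13}$$

Add the link $P_{G''}$, with new set $B\cap G''$. The next links of the round, numbered $i=0,1,\ldots$, are the *cuts*

$$x\mapsto x+\big(\lambda_i-\kappa_i\varphi(x)-\langle g_i,x\rangle\big)_+g_i.\tag{14}$$

Cut $i$ adds the constraint $\langle g_i,x\rangle\ge\lambda_i-\kappa_i\varphi(x)$ to the preceding set. The function $\varphi$ belongs to this round, and it is zero unless the round closes in Step 4. Add cut $0$ now.

**Step 3. Answering one query.** Suppose that cuts $0,\dots,i-1$ are in place, and that $b_{i-1}\in K$ is interior to the cell
$$G''\cap\{x:\langle g_l,x\rangle\ge\lambda_l\ \ \forall l<i\}.$$
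Generate the next query $q_n$ of the simulated run.

Choose $r_i\in(0,2^{-i}]$ so that $\bar B(b_{i-1},r_i)$ lies in the interior of this cell. By (a) and (b), there is $\lambda_i\in(0,\kappa_ic)$ such that $K\cap\bar B(b_{i-1},r_i)$ does not lie within distance $\lambda_i$ of any finite-dimensional subspace.

Take $Y$ as in Step 1 with $m_p=\lambda_i/2$. Choose $b_i\in K\cap\bar B(b_{i-1},r_i)$ with $\operatorname{dist}(b_i,Y)>\lambda_i$. Introduce the coordinate
$$g_i=P_{Y^\perp}b_i/\|P_{Y^\perp}b_i\|,$$
and add cut $i$ with speed at most $\lambda_i/2$. Since $\langle g_i,b_i\rangle>\lambda_i$ and $\|b_i\|\le\rho$, the point $b_i$ is interior to the new cell.

The provisional answer to $q_n$ is its position at time $1$ under the finite chain built so far. It is computed with the existing bounds and with $\varphi=0$ in the current round. This defines the simulated output $x_n$. If

$$\mathbb P\big(\langle u_j,x_n\rangle>\omega_j+\varepsilon\big)\ge\tfrac23,\tag{15}$$

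go to Step 4. Otherwise repeat Step 3.

**Step 4. Closing the round.** For $i\ge1$ we have $g_i\perp\bar a,\bar d$ and $\lambda_i<\kappa_ic$. Together with (11), this puts $\bar J$ in the interior of the cell

$$G^*=G''\cap\{x:\langle g_i,x\rangle\ge\lambda_i-\kappa_ic\ \text{ for all cuts }i\text{ of the round}\}.$$

The interior of a cell is convex and weakly open, so it contains $J_n$ for large $n$.

Take $Y$ as in Step 1 with $m_p=c$. By (7), we can fix $n$ with $J_n\subset\operatorname{int}G^*$ and $\operatorname{dist}(J_n,Y)>3c$. Let $e$ be the unit vector in the direction of the point of least norm of $P_{Y^\perp}J_n$. Then $\langle e,\cdot\rangle>3c$ on $J_n$.

Introduce $e$ as a coordinate. In all cuts (14) of this round, set

$$\varphi(x)=\min\{c,(\langle e,x\rangle-c)_+\}.$$

Finally, add the link

$$x\mapsto x+(2c-\langle e,x\rangle)_+e,\tag{16}$$

with the constraint $\langle e,x\rangle\ge2c$. Where this constraint holds, $\varphi=c$. The last set is therefore the intersection of $B$ with the cell $G^*\cap\{\langle e,\cdot\rangle\ge2c\}$, whose interior contains $J_n$. Step 5 checks that the last composite is nonexpansive, so round $j+1$ can begin.

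**Step 5. The links form a chain.** The projection $P_{G''}$ changes only existing coordinates, and $G''\subset G$. So it satisfies (C1). By (d), it satisfies (C2) with $\mu_k=0$.

The vectors $g_0,g_1,\dots,e$ of a round are orthonormal, so $\varphi$ is constant along the segments of its cuts. Cut $0$ satisfies (C1) by (13). A later cut changes only its own coordinate, within its bound, and so preserves the earlier constraints. Motion under (16) can only increase $\varphi$, which loosens those constraints. Thus (C1) holds for every link.

For (C2), write $\xi_i=\langle g_i,x\rangle$ and $\zeta=\langle e,x\rangle$. For a cut or for (16), the mapping $\Pi_k^sR_{k-1}$ is the nonexpansive composite ending in $P_{G''}$, followed by a mapping $\Phi$ of the form

$$\xi_i'=\min\{\xi_i+s_i,\ \max\{\xi_i,\lambda_i-\kappa_i\varphi\}\},\qquad\zeta'=\min\{\zeta+s',\ \max\{\zeta,2c\}\}.$$

Here $s_i,s'\in[0,\infty]$ are constants, and the orthogonal complement is left unchanged. Let $\Delta$ denote the difference between two inputs. Then $|\Delta\xi_i'|\le\max\{|\Delta\xi_i|,\kappa_i|\Delta\varphi|\}$. Since $\sum_i\kappa_i^2\le2^{-n_j}$,

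$$\|\Delta\Phi\|^2\le\|\Delta x\|^2+2^{-n_j}|\Delta\varphi|^2+|\Delta\zeta'|^2-|\Delta\zeta|^2.\tag{17}$$

Both $|\Delta\varphi|$ and $|\Delta\zeta'|$ are at most $|\Delta\zeta|$. Hence we may take

$$\mu_k=2^{-n_j-1}\ \text{ in a closed round }j,\qquad\mu_k=0\ \text{ in a round that never closes}.\tag{18}$$

In the latter case $\varphi=0$, and the terms involving $\zeta$ are absent.

At the end of a closed round, $\zeta'=\max\{\zeta,2c\}$. As functions of $\zeta$, the quantities $\varphi$ and $\zeta'$ then vary on non-overlapping intervals, so $|\Delta\varphi|+|\Delta\zeta'|\le|\Delta\zeta|$. By (17), the last composite is nonexpansive.

Either some round continues forever or all rounds close. In both situations we obtain an infinite chain, and every query is answered. Let $T$ be the mapping of Lemma 3.

**Step 6. The simulated run is the true run with probability at least $11/12$.** Suppose that (9) holds for every $p$. Let $q$ be a query that was answered when link $k$, a cut numbered $i$, was added.

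By (9), bounds introduced later do not affect $P_Bq$. If the round later closed, then $|\langle e,q\rangle|\le c$. The first $k$ links do not change this coordinate, so $\varphi$ vanishes along their legs. Thus $R_0q,\dots,R_kq$ are the points used in the simulation.

Moreover, $\langle g_i,R_{k-1}q\rangle=\langle g_i,q\rangle\le\lambda_i/2$. The $k$th leg therefore has length at least $\lambda_i/2\ge v_k$, and $\tau_k(q)\ge1$. Hence $Tq$ equals the provisional answer. By induction on the queries, the two runs coincide.

**Step 7. The method fails.** Suppose first that round $j$ never closes. The points $b_i$ converge to a point of $K\cap\bar B(0,\rho)$ that lies in every $F_k$. So $\Omega$ meets $\bar B(0,\rho)$. By (12), $\langle u_j,\cdot\rangle\ge\omega_j+2\varepsilon$ on $\Omega$. But (15) fails for all large $n$. By Fatou's lemma, with probability at least $1/3$ we have $\langle u_j,x_n\rangle\le\omega_j+\varepsilon$ infinitely often. This excludes weak convergence to a point of $\Omega$.

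Now suppose that every round closes. The nested weakly compact sets $K\cap\bar B(0,\rho)\cap G$ at the starts of the rounds are nonempty, so again $\Omega$ meets $\bar B(0,\rho)$. Among any infinite collection of the events in (15), infinitely many occur with probability at least $2/3$.

- In Case I, apply this separately to the even and odd rounds. With probability at least $1/3$, both $\langle u,x_n\rangle>\omega+\varepsilon$ and $\langle u,x_n\rangle<\omega-\varepsilon$ occur infinitely often. This excludes weak convergence.
- In Case II, with probability at least $2/3$, the output that closes round $j$ satisfies $\langle u_j,x_n\rangle>\varepsilon$ for infinitely many $j$. Since the $u_j$ are orthonormal, this excludes strong convergence.

By Step 6, the true run fails with probability at least $\frac13-\frac1{12}=\frac14$.

**Step 8. Choice of $\{\alpha_n\}$.** Fix the choices above so that the first $j$ rounds depend only on $(n_1,\dots,n_j)$. If these rounds all close, let $t(n_1,\dots,n_j)$ be the number $t_k$ of their last link.

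Only finitely many increasing tuples end in a given integer $n$. Hence there are integers $\Gamma(1)<\Gamma(2)<\cdots$ such that $t(n_1,\dots,n_j)\le\Gamma(n_j)$ whenever the left side is defined. Put

$$\alpha_m=\tfrac12\quad(m<\Gamma(1)),\qquad\alpha_m=\tfrac1{n+1}\quad(\Gamma(n)\le m<\Gamma(n+1)).$$

Then $\alpha_m\to0$ and $\sum\alpha_m=\infty$. This sequence depends only on $K$ and the method.

Let $\{\theta_m\}$ be a rate with $\theta_m/\alpha_m\not\to0$. Then $\theta_{\Gamma(n)}\ge2^{-n}$ for infinitely many $n$. Otherwise, monotonicity would give $\theta_m/\alpha_m\le(n+1)2^{-n}$ on all late blocks. Use these integers as $n_1<n_2<\cdots$.

If link $k$ belongs to a closed round $j$ and $t_k>m$, then $m<\Gamma(n_j)$. By (18),
$$\mu_k\le\tfrac12\theta_{\Gamma(n_j)}\le\tfrac12\theta_m.$$
Now (6) gives $\operatorname{Lip}(T^m)\le1+\frac12m^{-1/2}+\frac12\theta_m\le1+\theta_m$. Lemma 3 supplies the rest of (i). $\square$

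**Theorem 3.** *Let $K$ be a nonempty closed convex subset of a separable real Hilbert space. In the sense of Definition 2,*

$$K\text{ is weakly rate-free}\iff\partial K\setminus\operatorname{ext}K\text{ is small},$$

$$K\text{ is strongly rate-free}\iff\partial K\setminus\operatorname{dent}K\text{ is small}.$$

*In the affirmative cases the method can be taken deterministic, with limit equal to the solution of (2).*

**Proof.** Theorem 1 gives sufficiency. For necessity, apply Theorem 2 with the rate $\theta_n=\max\{n^{-1/2},\sup_{m\ge n}\alpha_m\}$. $\square$

We now compare arbitrary methods with (3). Take $C=H$, $A=0$, $N=1$, $T_1=P_K$, $\sigma_n=1$ and $\beta_n=\gamma_n=(1-\alpha_n)/2$. Then (3) becomes

$$z_n=P_Kx_n,\qquad x_{n+1}=\alpha_nf(x_n)+\tfrac{1-\alpha_n}{2}\,(x_n+T^nz_n).\tag{19}$$

**Theorem 4.** *Suppose that $\partial K\setminus\operatorname{dent}K$ is not small, and let $\Theta$ be a nonempty family of rates. The following are equivalent.*

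*(i) For each $\rho$, some method converges strongly to a point of $\Omega$, with probability greater than $3/4$, for every $T\in\mathcal T(K,\rho)$ with constants in $\Theta$.*

*(ii) One sequence $\{\alpha_n\}\subset(0,1)$ satisfies (4) for every member of $\Theta$.*

*(iii) For one sequence $\{\alpha_n\}\subset(0,1)$, iteration (19) converges strongly to the solution of (2) for every $T$ with constants in $\Theta$ and $\Omega\neq\emptyset$.*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 2. The remaining implication is a routine variation on the proof of Theorem 1 of [6]. We include it because that theorem has additional hypotheses on the iterates.

Assume (4). The inequality
$$\|x_{n+1}-x^*\|\le\big(1-(1-\delta)\alpha_n+\theta_n\big)\|x_n-x^*\|+\alpha_n\|f(x^*)-x^*\|$$
shows that $\{x_n\}$ is bounded. Put
$$a_n=\|x_n-x^*\|^2,\qquad s_n=(1-\delta)\alpha_n,\qquad d_n=\tfrac1{32}\big(\|x_n-z_n\|^2+\|x_n-T^nz_n\|^2\big).$$
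Use the identity for the squared norm of a convex combination, together with $\|z_n-x^*\|^2\le a_n-\|x_n-z_n\|^2$. For some $M$ and all $n$ with $\alpha_n\le\frac12$, we obtain

$$a_{n+1}\le(1-s_n)a_n+s_nb_n-2d_n,\qquad b_n=\frac{2\langle f(x^*)-x^*,x_{n+1}-x^*\rangle+M\theta_n/\alpha_n}{1-\delta}.\tag{20}$$

Consider a subsequence on which $d_n+d_{n+1}\to0$. Along it, $x_{n+1}-z_n$, $z_{n+1}-z_n$, $T^nz_n-z_n$ and $T^{n+1}z_{n+1}-z_{n+1}$ all tend to zero. By (1), $Tz_n-z_n\to0$ there too. Lemma 1 and (2) give $\limsup b_n\le0$ along this subsequence.

Since $\{b_n\}$ is bounded, it follows that for each $\epsilon>0$ there is $M_\epsilon$ with $b_n\le\epsilon+M_\epsilon(d_n+d_{n+1})$ for large $n$. Once also $s_nM_\epsilon\le1$, inequality (20) yields
$$a_{n+1}-d_{n+1}\le(1-s_n)(a_n-d_n)+s_n\epsilon.$$
As $\sum s_n=\infty$ and $\epsilon$ is arbitrary, $\limsup(a_n-d_n)\le0$. Finally, (20) gives $a_{n+1}\le a_n-d_n+o(1)$, so $a_n\to0$. $\square$

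**Remark 1.** The results relate to earlier work as follows.

(i) Condition (4) appears in [6] as a hypothesis for particular algorithms. For the sets in Theorem 2, a condition of the same form is necessary for every method. The counterexamples satisfy the regularity hypothesis $T^nz_n-T^{n+1}z_n\to0$ of [6] along every sequence $\{z_n\}$.

(ii) Unlike the methods in [2–7], Algorithm 1 places no condition on the decay of $\theta_n$ and does not use these constants. It does use a norm bound and exhaustive searches. Its purpose is to show that Theorem 2 is exact, and we make no claim about its efficiency.

(iii) Building an instance in response to the queries is the resisting-oracle idea of Nemirovsky and Yudin [14]. Hiding a direction from a randomized method by making the instance insensitive to small components is also used in [15]. Step 2 of Lemma 4 and Step 8 of Theorem 2 follow the pattern of Hurewicz-type arguments on $\sigma$-compactness and eventual domination [16]. Passing to nearly constant normals by separability is a device used by Preiss and Zajíček [17].

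## 4. Applications

Let $\dim H=\infty$. By Baire's theorem, no nonempty open subset of $H$ is small.

First consider one quadratic constraint,
$$K=\{x:\|Dx\|\le1\},$$
where $D$ is a nonzero bounded linear operator on $H$. The positive multiples of $\partial K$ fill the open set $\{Dx\ne0\}$, so $\partial K$ is not small. All three outcomes of Theorem 3 occur.

1. **If $D$ is bounded below, then $K$ is strongly rate-free.** Here $\|D\cdot\|$ is an equivalent Hilbert norm, so every boundary point is denting.

2. **If $D$ is injective but not bounded below, then $K$ is weakly but not strongly rate-free.** Every boundary point $a$ is extreme. Choose unit vectors $w_n$ with $Dw_n\to0$. Injectivity gives $w_n\rightharpoonup0$. The points $(a+w_n)/\|D(a+w_n)\|$ of $K$ converge to $a$ weakly but not strongly, so no boundary point is denting.

3. **If $D$ is not injective, then $K$ is not weakly rate-free.** No boundary point is extreme, even when the kernel is one-dimensional.

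Next let $K$ be a closed affine subspace. It is rate-free, in either sense, exactly when $K=H$ or $\dim K<\infty$. For example, take a unit vector $e$ and put $Ax=\langle e,x\rangle e$. This operator satisfies all the assumptions on $A$ in [6], and $\mathrm{VI}(H,A)=e^\perp$. Thus one known linear equation already rules out any version of (3) that converges weakly to a common solution for every asymptotically nonexpansive $T$ with $\Omega\ne\emptyset$.

Finally, consider the bounded sets
$$K_t=\bar B(0,1)+[-te,te],\qquad t\ge0.$$
The ball $K_0$ is strongly rate-free. For $t>0$, the unit sphere of $e^\perp$ consists of non-extreme boundary points and is not small. So $K_t$ is not even weakly rate-free, although all its proper faces have dimension at most one.

## 5. Conclusions

We have classified the known closed convex constraints under which an HVI with an asymptotically nonexpansive mapping on a separable Hilbert space can be solved without its asymptotic constants, given a norm bound for one feasible point. Extreme points govern weak convergence and denting points govern strong convergence, in each case up to a $\sigma$-compact set. For constraints that are not strongly rate-free, the Ceng–Yao–Shehu condition describes exactly which families of nonincreasing constants $\theta_n\ge n^{-1/2}$ a single strongly convergent method can handle. We have not determined the classification when $T$ must act on a prescribed proper subset of $H$, or when $K$ is unbounded and no norm bound is available.
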